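\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact range of the adjustment coefficient in prediction correction algorithms for pseudo-convex/convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Han, Wang and Cai introduced an adjustment coefficient $\beta$ into the descent direction of prediction-correction algorithms. For pseudo-convex problems they proved convergence on a subinterval of $(1/2,1]$, using either a constant step size $h<1/L$ or a line search. We replace both results by necessary and sufficient conditions. With a constant step size, every real $\beta$ is admissible, and convergence on the whole problem class holds exactly when $hL$ is below an explicit threshold. The largest threshold is $3$ for pseudo-convex problems, attained at $\beta=1/3$, and $4$ for convex problems, attained at $\beta=1/4$. With the line search of tolerance $\nu$, convergence holds for all smooth pseudo-convex problems in all dimensions exactly when $\beta\in\{0\}\cup[1/(1+\sqrt{1-\nu^2}),1]$. Every other coefficient, including the trapezoidal value $1/2$, can produce a cycle. A modified line search restores convergence for all real $\beta$.
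\end{abstract}

\noindent\textbf{Keywords:} Prediction correction algorithm; Adjustment coefficient; Exact step size threshold; Adaptive step size; Trapezoidal formula

\section{Introduction}

Pseudo-convex objectives, such as the ratios that occur in fractional programming, share with convex ones the property that all stationary points are global minimizers. The extra-gradient algorithm \cite{Ko76} and the forward-backward-forward algorithm \cite{Ts00} are standard prediction-correction methods for such problems. Li, Han, Wang and Cai \cite{LH25} embedded their unconstrained versions in the family
\begin{equation}\label{ipc}
z^k=x^k-h_k\nabla f(x^k),\qquad
x^{k+1}=x^k-h_k\bigl(\nabla f(x^k)-\beta(\nabla f(x^k)-\nabla f(z^k))\bigr),
\end{equation}
and asked for the range of the adjustment coefficient $\beta$. Put
\[
\beta_s=\frac{1-\sqrt{1-s^2}}{s^2}=\frac1{1+\sqrt{1-s^2}}\in\Bigl(\frac12,1\Bigr),\qquad 0<s<1 .
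\]
For pseudo-convex $f$ with $L$-Lipschitz gradient, Theorem 1 of \cite{LH25} gives convergence when $h_k\equiv h<1/L$ and $\beta\in(\beta_{hL},1]$. Theorem 3 of \cite{LH25} gives convergence under a line search with tolerance $\nu$ when $\beta\in(\beta_\nu,1]$. For convex $f$ and $h_k\equiv0.9/L$, that paper obtains the range $[0,1]$. These conditions are sufficient, and their necessity is not examined there. The present paper finds the exact conditions.

From the viewpoint of differential equations, \eqref{ipc} is a two-stage Runge--Kutta discretization of the gradient flow, and $\beta=1/2$ is the explicit trapezoidal formula. Sanz-Serna and Zygalakis \cite{SZ20} studied when Runge--Kutta methods are contractive on convex gradient systems. For $\beta=0$ the iteration is gradient descent. Its convergence on quasi-convex functions goes back to \cite{KM96}, and its exact worst-case rates under two-sided curvature bounds are given in \cite{RG24}. We know of no published determination of the convergence region of the family \eqref{ipc}.

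Our contributions are the following.
\begin{itemize}
\item For constant step sizes we find the exact convergence threshold for every real $\beta$ (Theorem \ref{th1}). One formula covers pseudo-convex functions, convex functions and a scale of classes between them. If $hL\le1$, the pseudo-convex range is exactly $|\beta|<1/(hL)$. The choice $\beta=1/3$ allows every $h<3/L$.
\item For the line search of \cite{LH25} we show that the exact range is $\{0\}\cup[\beta_\nu,1]$ (Theorem \ref{th3}). For each remaining $\beta$ we construct a pseudo-convex function on which the algorithm cycles. Thus the barrier at $1/2$ is absent for constant step sizes but real for this line search.
\item We modify the line search, still using neither $L$ nor function values, so that every real $\beta$ gives convergence (Theorem \ref{th4}).
\end{itemize}

Section 2 collects basic inequalities and explains the approach. Section 3 has three subsections, which treat the constant step size, the adaptive step size and the modified line search. Section 4 evaluates the results for concrete parameters, and Section 5 concludes.

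\section{Preliminaries}
\subsection{Basic notions and properties}

We consider
\begin{equation}\label{prob}
\min_{x\in\R^n}f(x),
\end{equation}
and write $X^*=\{x:\nabla f(x)=0\}$. The norm $\|\cdot\|$ is Euclidean. As in \cite{LH25}, $f$ is called pseudo-convex if $\nabla f$ is pseudo-monotone, that is, if $\ip{\nabla f(x)}{y-x}\ge0$ implies $\ip{\nabla f(y)}{y-x}\ge0$.

\begin{assumption}\label{as}
The function $f$ is pseudo-convex, $\nabla f$ is $L$-Lipschitz continuous, and $X^*\ne\emptyset$.
\end{assumption}

For $\rho\in[0,1]$, let $\mathcal P_{L,\rho}$ be the class of functions that satisfy Assumption \ref{as} and for which $f+\frac{\rho L}{2}\|\cdot\|^2$ is convex. For $\rho=1$ the last requirement is automatic, so $\mathcal P_{L,1}$ is the full pseudo-convex class. The class $\mathcal P_{L,0}$ consists of its convex members. Replacing $(f,h_k)$ by $(f/L,h_kL)$ leaves \eqref{ipc} unchanged, so we may take $L=1$ in proofs. We use the descent lemma $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2$ throughout.

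Part (ii) of the first lemma uses the fact that a sublevel set contains a ball around a minimizer, a device familiar from normalized gradient descent \cite{HL15}.

\begin{lemma}\label{l1}
Suppose that Assumption \ref{as} holds.
\begin{itemize}
\item[(i)] If $\ip{\nabla f(x)}{y-x}\ge0$, then $f(y)\ge f(x)$. In particular, $X^*$ is the set of minimizers.
\item[(ii)] For all $x$ and all $x^*\in X^*$, $\ip{\nabla f(x)}{x-x^*}\ge\|\nabla f(x)\|^2/L$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Pseudo-monotonicity gives $\ip{\nabla f(x+s(y-x))}{y-x}\ge0$ for $s\in(0,1]$. Integrate in $s$.

(ii) Let $g=\nabla f(x)\neq0$ and $0<s<1/L$. Since $f(x^*)\le f(x-g/L)\le f(x)-\|g\|^2/(2L)$, we have $f(x^*+sg)\le f(x^*)+Ls^2\|g\|^2/2<f(x)$. By (i), $\ip{g}{x^*+sg-x}<0$. Let $s\to1/L$.
\end{proof}

The next lemma is a form of the standard interpolation inequality \cite{Ne18,TH17}. It bounds
\[
E(x,y)=2\bigl(f(y)-f(x)\bigr)-\ip{\nabla f(x)+\nabla f(y)}{y-x},
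\]
which is twice the error of the trapezoidal rule on the segment $[x,y]$.

\begin{lemma}\label{l2}
Let $f\in\mathcal P_{1,\rho}$, $\omega=1/(1+\rho)$ and $\xi=(x-y)-(\nabla f(x)-\nabla f(y))$. Then
\[
|E(x,y)|\le S(x,y):=\ip{x-y}{\xi}-\omega\|\xi\|^2 .
\]
\end{lemma}
\begin{proof}
Both $\phi=\frac12\|\cdot\|^2-f$ and $\frac{1+\rho}2\|\cdot\|^2-\phi$ are convex, and $\nabla\phi(x)-\nabla\phi(y)=\xi$. By \cite[Theorem 2.1.5]{Ne18},
$\phi(y)\ge\phi(x)+\ip{\nabla\phi(x)}{y-x}+\frac\omega2\|\xi\|^2$.
This rearranges to $E(x,y)\le S(x,y)$. Finally, $E$ is antisymmetric and $S$ is symmetric.
\end{proof}

\subsection{Motivation}

For one step of \eqref{ipc} we write $x,z,x^+,h$ for $x^k,z^k,x^{k+1},h_k$, and put
\[
g=\nabla f(x),\qquad p=\nabla f(z),\qquad q=\nabla f(x^+),\qquad u=g-p .
\]
The analysis in \cite{LH25} rests on the following identity, obtained by expanding the square:
\begin{equation}\label{fejer}
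\begin{split}
\|x^+-x^*\|^2={}&\|x-x^*\|^2-2(1-\beta)h\ip{g}{x-x^*}-2\beta h\ip{p}{z-x^*}\\
&-h^2\bigl((2\beta-1)\|g\|^2-\beta^2\|u\|^2\bigr).
\end{split}
\end{equation}
If $\|u\|\le s\|g\|$ and $\beta\in[\beta_s,1]$, all three subtracted terms are nonnegative. This argument makes no use of the values of $f$.

For a constant step size, Lemma \ref{l2} controls these values. We can therefore replace the distance to $x^*$ by an energy of the form $f+c\|\nabla f\|^2$, which decreases on a much larger set of parameters.

The line search, in contrast, controls only $\|u\|/\|g\|$, while $hL$ may be very large. We shall see that the iterates can then spiral outwards through new dimensions while $f$ decreases. One long prediction step, followed by its correction, brings them back to the start.

\section{Exact ranges of the adjustment coefficient}

Subsections 3.1 and 3.2 treat Algorithms 1 and 2 of \cite{LH25}, with the restrictions on $h$ and $\beta$ removed. Subsection 3.3 treats the modified line search. The stopping tolerance is zero, and a sequence that reaches $X^*$ is continued as a constant sequence.

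\subsection{Constant step size: pseudo-convex and convex cases}

\begin{framed}
\noindent\textbf{Algorithm 1 (IPC-C \cite{LH25}):}

\noindent\textbf{Step 0:} Choose $x^0\in\R^n$, $h>0$ and $\beta\in\R$.

\noindent\textbf{Step 1:} For $k=0,1,\dots$, compute $z^k$ and $x^{k+1}$ from \eqref{ipc} with $h_k=h$.
\end{framed}

Put $t=hL$ and $b=\beta t$. The convergence condition will be
\begin{equation}\label{region}
\Bigl[\,b\le0,\quad 1+\rho b>0,\quad t(1-b)<2\,\Bigr]
\qquad\text{or}\qquad
\Bigl[\,0<b<1,\quad t<2+\frac{2b}{1+\rho b}\,\Bigr].
\end{equation}
With $\alpha=1-2(1+\rho)\beta$, the last inequality reads $\rho\beta t^2+\alpha t-2<0$. Solving each inequality for $t$ shows that \eqref{region} is equivalent to $hL<H_\rho(\beta)$, where
\begin{equation}\label{H}
H_\rho(\beta)=
\begin{cases}
\min\Bigl\{\dfrac1{\rho|\beta|},\ \dfrac4{1+\sqrt{1-8\beta}}\Bigr\},&\beta\le0,\\[3mm]
\min\Bigl\{\dfrac1{\beta},\ \dfrac4{\alpha+\sqrt{\alpha^2+8\rho\beta}}\Bigr\},&\beta>0.
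\end{cases}
\end{equation}
A fraction with zero denominator is read as $+\infty$.

We first prove the energy inequality. Adding interpolation inequalities with suitable weights is the technique of performance estimation \cite{DT14,TH17}.

\begin{proposition}\label{p1}
Let $f\in\mathcal P_{L,\rho}$ and $hL<H_\rho(\beta)$. There are constants $c\ge0$ and $\kappa,B>0$, depending only on $hL$, $\beta$ and $\rho$, such that Algorithm 1 and $V=f+\frac cL\|\nabla f\|^2$ satisfy
\begin{equation}\label{energy}
V(x^{k+1})\le V(x^k)-\frac\kappa L\|\nabla f(x^k)\|^2,\qquad
\|x^{k+1}-x^k\|\le\frac BL\|\nabla f(x^k)\| .
\end{equation}
\end{proposition}
\begin{proof}
Take $L=1$. Put $d=x-x^+=tg-bu$ and $w=tg-u$. Since $\|u\|\le t\|g\|$, the second inequality holds with $B=t(1+|b|)$.

\emph{Case 1: $b\le0$ or $t\le1$.} The inequality $S(x,z)=t\ip gw-\omega\|w\|^2\ge0$ means that $\|w-\frac t{2\omega}g\|\le\frac t{2\omega}\|g\|$. Let $t_1=t(1-b)$ and $t_2=t(1+\rho b)$. As $d=t_1g+bw$ and $t_2-t_1=bt/\omega$, we get
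\[
\Bigl\|d-\frac{t_1+t_2}2g\Bigr\|\le\frac{|t_2-t_1|}2\|g\| .
\]
Hence $\|d-g\|\le\chi\|g\|$ with $\chi=\max\{|t_1-1|,|t_2-1|\}$. In the present case \eqref{region} gives $t_1,t_2\in(0,2)$, so $\chi<1$. By the descent lemma,
\[
f(x^+)-f(x)\le\tfrac12\bigl(\|d-g\|^2-\|g\|^2\bigr)\le-\tfrac12(1-\chi^2)\|g\|^2 .
\]
We take $c=0$ and $\kappa=(1-\chi^2)/2$.

\emph{Case 2: $0<b<1$ and $t>1$.} Take $c=(t-1)/4$. We compute the change of $f$ directly, and also through the point $z$, using $x^+-z=bu$:
\begin{align*}
2(f(x^+)-f(x))&=-\ip{g+q}{d}+E(x,x^+),\\
2(f(x^+)-f(x))&=-\ip{g+q}{d}+t\ip g{q-p}-b\|u\|^2+E(x,z)+E(z,x^+).
\end{align*}
Add these with the weights $1-1/t$ and $1/t$. Both weights lie in $[0,1]$, and $|E|\le S$ by Lemma \ref{l2}. Therefore $2(V(x^+)-V(x))\le G_0+G_1$, where
\begin{align*}
G_0&=-\ip{g+q}d+\ip g{q-p}+\tfrac1t\bigl(S(x,z)-b\|u\|^2\bigr)-\tfrac12\bigl(\|q\|^2-\|g\|^2\bigr),\\
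G_1&=S(z,x^+)+S(x,x^+)+\tfrac t2\bigl(\|q\|^2-\|g\|^2\bigr).
\end{align*}
Put $a=1-b$ and $e=bu-(q-p)$. Then
\begin{gather*}
tg=u+w,\qquad d=au+w,\qquad g-q=au+e,\\
S(z,x^+)=b\ip ue-\omega\|e\|^2,\qquad S(x,x^+)=\ip{au+w}{w-e}-\omega\|w-e\|^2 .
\end{gather*}
Define $\Psi(y)=ab\|u\|^2+\omega\|y\|^2-(\frac t2-1)\|au+y\|^2$. Substituting and using $a+b=1$, we obtain
\begin{align*}
G_0&=\tfrac12\|au+w\|^2-\tfrac12\|w-e\|^2
+\tfrac1t\bigl(\ip{u+w}{(b-a)u-w}-b\|u\|^2-\omega\|w\|^2\bigr)\\
&=-\tfrac12\|w-e\|^2-\tfrac1t\Psi(w),\\[1mm]
G_1&=\|w\|^2-2\ip we-a\|u\|^2-2a\ip ue-\omega\|e\|^2-\omega\|w-e\|^2+\tfrac t2\|au+e\|^2\\
&=(1-\omega)\|w-e\|^2-\Psi(e).
\end{align*}
Since $\omega\ge1/2$, it follows that $2(V(x^+)-V(x))\le-\Psi(e)-\Psi(w)/t$. By the Cauchy--Schwarz inequality,
\[
\|au+y\|^2\le\Bigl(\frac ab+\frac1\omega\Bigr)\bigl(ab\|u\|^2+\omega\|y\|^2\bigr)
=\frac{1+\rho b}{b}\bigl(ab\|u\|^2+\omega\|y\|^2\bigr).
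\]
Thus $\Psi(y)\ge\delta\|au+y\|^2$ with $\delta=1+\frac b{1+\rho b}-\frac t2$, and $\delta>0$ by \eqref{region}. Finally, $\|au+w\|=\|d\|\ge t(1-b)\|g\|$. So \eqref{energy} holds with $\kappa=\delta t(1-b)^2/2$.
\end{proof}

Proposition \ref{p1} makes $\|\nabla f(x^k)\|^2$ summable. For $\beta\in[0,1]$, convergence of the iterates then follows from \eqref{fejer} by the usual quasi-Fej\'er argument. For other $\beta$, one inner product in \eqref{fejer} has the wrong sign. We treat all $\beta$ together by two auxiliary lemmas on the length of the trajectory. Length bounds of this kind were proved for steepest descent curves in \cite{MP91,DD15} and for convex gradient descent in \cite{GB21}. The idea of telescoping along finitely many fixed directions comes from that literature; see also \cite{DD19}.

\begin{lemma}\label{l3}
For each $n$ and $\varepsilon>0$ there is a constant $C(n,\varepsilon)$ with the following property. Let $y_0,\dots,y_N$ lie in the unit ball of $\R^n$. Let $v_k\in[-1,1]^n$ and $\delta_k\in\R$ satisfy $\ip{v_k}{y_k-y_j}\ge\delta_k$ for $0\le k<j\le N$. Then
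\[
\sum_{k<N}\delta_k\le\varepsilon\sum_{k<N}\|y_{k+1}-y_k\|+C(n,\varepsilon).
\]
\end{lemma}
\begin{proof}
By equivalence of norms, we may measure the length by $\ell=\sum_k\|y_{k+1}-y_k\|_1$. We may assume $\varepsilon\le1$. We may also assume $\delta_k\ge0$, since deleting an index with $\delta_k<0$ does not increase $\ell$.

We use induction on the number $r$ of coordinates in which the vectors $v_k$ are not all equal. If $r=0$, then $\sum\delta_k\le\ip{v_0}{y_0-y_N}\le2\sqrt n$.

Let $r\ge1$ and $\eta=\varepsilon/8$. Split $\{0,\dots,N-1\}$ into consecutive blocks $I=\{k',\dots,k''-1\}$. Here $k''$ is the first index after $k'$ with $\|v_{k''}-v_{k'}\|_\infty>\eta$, and $k''=N$ if there is none. Put
\[
\ell_I=\sum_{k\in I}\|y_{k+1}-y_k\|_1,\qquad
\Delta_I=\sum_{k\in I}\delta_k\le\ell_I,\qquad
\psi_I(v)=\min_{j\ge k''}\ip v{y_{k'}-y_j}.
\]
The function $\psi_I$ is concave. The vector $\bar v=v_{k''-1}$ satisfies $\|\bar v-v_k\|_\infty\le2\eta$ for $k\in I$. Writing $y_{k'}-y_j=\sum_{k=k'}^{k''-2}(y_k-y_{k+1})+(y_{k''-1}-y_j)$, we get
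\[
\psi_I(\bar v)\ge\Delta_I-2\eta\ell_I .
\]
For the last block this gives $\Delta_I\le2\eta\ell_I+2\sqrt n$.

For any other block, $\psi_I(v_{k'})\ge0$ and $\psi_I(v_{k''})\ge-\ell_I$. One of these two vectors, say $v'$, satisfies $\|v'-\bar v\|_\infty>\eta/2$. So there is $s\in[0,\eta]$ such that one of the $r$ varying coordinates of $w_I=(1-s)\bar v+sv'$ is an integer multiple of $\eta^2/2$. By concavity,
\[
\psi_I(w_I)\ge(1-s)(\Delta_I-2\eta\ell_I)-s\ell_I\ge\Delta_I-4\eta\ell_I .
\]
Group these blocks according to that coordinate and its value. There are at most $M=n(4\eta^{-2}+1)$ groups, and within a group the vectors $w_I$ vary in at most $r-1$ coordinates.

For each group, take the first points of its blocks, followed by $y_N$. This path has length at most $\ell$. The induction hypothesis, with the vectors $w_I$ and the tolerance $\varepsilon/(2M)$, bounds the sum of $\Delta_I-4\eta\ell_I$ over the group by $\varepsilon\ell/(2M)+C'$, where $C'=C'(n,r,\varepsilon)$. Adding all groups and the last block gives
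\[
\sum_k\delta_k\le4\eta\ell+\frac{\varepsilon\ell}2+MC'+2\sqrt n=\varepsilon\ell+MC'+2\sqrt n. \qedhere
\]
\end{proof}

\begin{lemma}\label{l4}
Suppose that Assumption \ref{as} holds and that a sequence $\{x^k\}$ satisfies \eqref{energy} for some $c\ge0$ and $\kappa,B>0$. Then $\sum_k\|\nabla f(x^k)\|\le CL\|x^0-x^*\|$ for all $x^*\in X^*$, where $C=C(n,c,\kappa,B)$. Moreover, $\{x^k\}$ converges to a point of $X^*$.
\end{lemma}
\begin{proof}
Take $L=1$ and $x^*=0$. The case $x^0=0$ is trivial, so let $x^0\ne0$. Put $a_k=\|\nabla f(x^k)\|$ and $G=1+B$, so that $a_{k+1}\le Ga_k$. Fix an integer $m>8c/\kappa$. Call $k$ \emph{good} if $a_k>0$ and $\sum_{l=k}^{k+m-1}a_l^2\ge ma_k^2/4$.

Let $k$ be good, let $j\ge k+m$, and put $A=\max\{a_k,a_{j-1}\}$. By \eqref{energy},
\[
f(x^k)-f(x^j)\ge\kappa\sum_{l=k}^{j-1}a_l^2-ca_k^2\ge\frac\kappa2\sum_{l=k}^{j-1}a_l^2\ge\frac\kappa2A^2 .
\]
For $y\in\{x^j,0\}$ we have $f(y)\le f(x^j)$ and $\|\nabla f(y)\|\le GA$. With $\sigma=\min\{1,\kappa/(2G+2)\}$, the descent lemma gives
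\[
f(y+\sigma\nabla f(x^k))<f(x^j)+\sigma(G+1)A^2\le f(x^k).
\]
By Lemma \ref{l1}(i), the unit vector $v_k=\nabla f(x^k)/a_k$ satisfies
\begin{equation}\label{margin}
\max\{0,\ip{v_k}{x^j}\}\le\ip{v_k}{x^k}-\sigma a_k .
\end{equation}

The sequence is not yet known to be bounded, so we rescale it. Put $R_k=\max_{l\le k}\|x^l\|$, $y_k=x^k/R_k$ and $s_k=a_k/R_k\le1$. The point $y_{k+1}$ is the projection of $x^{k+1}/R_k$ onto the unit ball, so $\|y_{k+1}-y_k\|\le Bs_k$. Since $R_j\ge R_k$, \eqref{margin} gives $\ip{v_k}{y_k-y_j}\ge\sigma s_k$ for good $k$ and $j\ge k+m$.

Fix $N$ and let $T=\sum_{k=0}^Ns_k$. For each residue class modulo $m$, apply Lemma \ref{l3} to the points $y_k$ with good $k\le N$ in that class, followed by $y_{N+m}$. Each such path has length at most $B(T+m)$. Hence
\begin{equation}\label{good}
\sum_{k\le N,\ k\text{ good}}s_k\le\frac m\sigma\bigl(\varepsilon B(T+m)+C(n,\varepsilon)\bigr).
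\end{equation}
Let $\bar s_k=\frac1m\sum_{l=k}^{k+m-1}s_l$. We always have $\bar s_k\le G^ms_k$. If $k$ is not good, then $\bar s_k\le s_k/2$, by the Cauchy--Schwarz inequality and the monotonicity of $R_k$. Also $\sum_{k=0}^N\bar s_k\ge T-m$. Taking $\varepsilon=\sigma/(4mBG^m)$ in \eqref{good}, we get
\[
T-m\le\frac T2+\frac{T+m}4+\frac{mG^m}{\sigma}C(n,\varepsilon).
\]
Thus $T\le T_0:=5m+4mG^mC(n,\varepsilon)/\sigma$ for every $N$. From $R_{k+1}\le(1+Bs_k)R_k$ we obtain $R_k\le e^{BT_0}\|x^0\|$, and so $\sum_ka_k\le T_0e^{BT_0}\|x^0\|$. By \eqref{energy} the steps are summable. Hence $\{x^k\}$ converges, and the gradient vanishes at its limit.
\end{proof}

We can now characterize the convergence of Algorithm 1.

\begin{theorem}\label{th1}
Let $n\ge1$, $L>0$, $\rho\in[0,1]$, $h>0$ and $\beta\in\R$. Algorithm 1 converges to a solution of \eqref{prob} for every $f\in\mathcal P_{L,\rho}$ and every $x^0\in\R^n$ if and only if
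\[
hL<H_\rho(\beta).
\]
If $hL\ge H_\rho(\beta)$, some $f\in\mathcal P_{L,\rho}$ has an orbit of period one or two outside $X^*$.
\end{theorem}
\begin{proof}
Sufficiency follows from Proposition \ref{p1} and Lemma \ref{l4}.

For necessity, note that $\mathcal P_{L',\rho}\subset\mathcal P_{L,\rho}$ when $L'\le L$. We may therefore assume that $L=1$ and $h=t=H_\rho(\beta)$. It suffices to treat $n=1$, since $f$ may depend on one coordinate only. By \eqref{region} and \eqref{H}, one of the three cases below occurs.

For $D\ge0$ and $A>\rho D$, let $\varphi_{A,D}$ be an even function with
\[
\varphi_{A,D}'(y)=y\quad(0\le y\le A),\qquad
\varphi_{A,D}'(y)=A-\rho\min\{y-A,D\}\quad(y\ge A).
\]
This derivative has the sign of $y$, and its slopes lie in $[-\rho,1]$. Hence $\varphi_{A,D}\in\mathcal P_{1,\rho}$.

(a) \emph{$b=1$ or $t(1-b)=2$.} For $f(x)=x^2/2$ we have $x^+=(1-t(1-b))x=\pm x$.

(b) \emph{$\rho b=-1$.} Take $f=\varphi_{A,t}$ with $A=1+\rho t$, and $x=A+t$. Then $g=1$, $z=A$ and $u=-\rho t$. So $x^+=z+bu=x$.

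(c) \emph{$0<b<1$ and $t=2+2b/(1+\rho b)$.} Take $f=\varphi_{1,t-2}$, which is allowed because $1-\rho(t-2)=\frac{1-\rho b}{1+\rho b}>0$. For $x=1$ we get
\[
g=1,\qquad z=1-t,\qquad p=-\frac{1-\rho b}{1+\rho b},\qquad u=\frac2{1+\rho b},\qquad x^+=1-t+bu=-1 .
\]
Since $f$ is even, the iterates alternate between $1$ and $-1$.
\end{proof}

\begin{remark}\label{r1}
For the pseudo-convex and the convex class, \eqref{H} becomes
\[
H_1(\beta)=\begin{cases}
1/|\beta|,&\beta\le-1,\\[1mm]
\dfrac4{1+\sqrt{1-8\beta}},&-1\le\beta\le0,\\[3mm]
\dfrac4{1-4\beta+\sqrt{1+16\beta^2}},&0\le\beta\le\frac13,\\[3mm]
1/\beta,&\beta\ge\frac13,
\end{cases}
\qquad
H_0(\beta)=\begin{cases}
\dfrac4{1+\sqrt{1-8\beta}},&\beta\le0,\\[3mm]
\dfrac2{1-2\beta},&0\le\beta\le\frac14,\\[3mm]
1/\beta,&\beta\ge\frac14 .
\end{cases}
\]
In general, $H_\rho$ attains its maximum $2+2/(1+\rho)$ at $\beta=(1+\rho)/(4+2\rho)$. The trapezoidal formula has threshold $2$ on every class.
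\end{remark}

The same estimates give rates on the whole convergence region. The first one extends Theorem 2 of \cite{LH25}.

\begin{theorem}\label{th2}
Let $f\in\mathcal P_{L,\rho}$, $hL<H_\rho(\beta)$ and $R=\operatorname{dist}(x^0,X^*)$. With $c$ and $\kappa$ from Proposition \ref{p1}, and a constant $C=C(n,hL,\beta,\rho)$, Algorithm 1 satisfies
\[
\frac1K\sum_{k=0}^{K-1}\|\nabla f(x^k)\|^2\le\frac{(1+2c)L^2R^2}{2\kappa K},\qquad
\min_{0\le k<K}\|\nabla f(x^k)\|^2\le\frac{C^2L^2R^2}{K^2}.
\]
\end{theorem}
\begin{proof}
For the first bound, sum \eqref{energy} and use $V\ge\min f$ and $V(x^0)-\min f\le(\frac12+c)LR^2$. The second follows from Lemma \ref{l4}.
\end{proof}

The first constant is independent of $n$. The constant $C$ supplied by our proof grows very rapidly with $n$.

\subsection{Adaptive step size: pseudo-convex case}

For $\nabla f(x^k)\ne0$, the ratio tested by the line search of \cite{LH25} can be written as
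\[
r_k(\gamma)=\frac{\|\nabla f(x^k)-\nabla f(x^k-\gamma\nabla f(x^k))\|}{\|\nabla f(x^k)\|}\le L\gamma .
\]

\begin{framed}
\noindent\textbf{Algorithm 2 (IPC-A \cite{LH25}):}

\noindent\textbf{Step 0:} Choose $x^0\in\R^n$, $\beta\in\R$, $0<\mu<\nu<1$, $0<\underline h<1\le\gamma_0\le\overline h$, $\theta\in(0,1)$ and $\tau>1$. Set $k=0$.

\noindent\textbf{Step 1:} Set $\gamma=\gamma_k$. While $r_k(\gamma)>\nu$, replace $\gamma$ by $\theta\gamma\min\{1,1/r_k(\gamma)\}$. Then set $h_k=\gamma$.

\noindent\textbf{Step 2:} Compute $z^k$ and $x^{k+1}$ from \eqref{ipc}.

\noindent\textbf{Step 3:} Let $\gamma_{k+1}$ be the projection onto $[\underline h,\overline h]$ of $\tau h_k$ if $r_k(h_k)\le\mu$, and of $h_k$ otherwise. Increase $k$ by one and return to Step 1.
\end{framed}

A rejected $\gamma$ exceeds $\nu/L$, and the next trial lies between $\theta\min\{\gamma,1/L\}$ and $\theta\gamma$. Hence the search terminates, and
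\begin{equation}\label{hmin}
h_{\min}:=\min\{\underline h,\theta\nu/L\}\le h_k\le\overline h .
\end{equation}

We construct cycles from two lemmas. The first realizes finitely many prescribed gradients by a pseudo-convex function. It is an elementary relative of the constructions of smooth utility functions in revealed preference theory \cite{CR87}. The strategy of disproving convergence by interpolating a cycle is used for convex problems in \cite{GD23}.

\begin{lemma}\label{l5}
Let $y_i,w_i\in\R^n$, $1\le i\le M$, satisfy $\ip{w_i}{y_i-y_j}>0$ whenever $i<j$. Then there is a function $f$ that satisfies Assumption \ref{as} for some $L$, has a unique minimizer, and has $\nabla f(y_i)=w_i$ for all $i$.
\end{lemma}
\begin{proof}
Let $F_M(x)=\frac12\|x-y_M+w_M\|^2$ and $\lambda_M=1$. For $i=M-1,\dots,1$ and a number $\lambda_i>0$, put
\begin{gather*}
\tilde w_i=\lambda_iw_i-\nabla F_{i+1}(y_i),\qquad m_i=\min_{j>i}\ip{\tilde w_i}{y_i-y_j},\\
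F_i(x)=F_{i+1}(x)+\frac1{2m_i}\max\{0,\,m_i+\ip{\tilde w_i}{x-y_i}\}^2 .
\end{gather*}
By hypothesis, $m_i\to\infty$ as $\lambda_i\to\infty$. The added term and its gradient vanish at $y_j$ for $j>i$. At $y_i$ they equal $m_i/2$ and $\tilde w_i$. Choose $\lambda_i$ so large that $m_i>0$ and $F_i(y_i)>F_i(y_{i+1})$.

The function $F=F_1$ is strongly convex and has a Lipschitz gradient. It satisfies $\nabla F(y_i)=\lambda_iw_i$, and the values $F(y_i)$ are distinct. Choose a smooth $\phi:\R\to\R$ such that $\phi'>0$, $\phi'(F(y_i))=1/\lambda_i$ for all $i$, and $\phi'=1$ outside a bounded interval. Let $f=\phi\circ F$.

Then $\nabla f=\phi'(F)\nabla F$ takes the prescribed values. It is a positive multiple of a strongly monotone operator, so it is pseudo-monotone and has exactly one zero. Finally, $\nabla f-\nabla F$ is locally Lipschitz with compact support. Hence $\nabla f$ is Lipschitz.
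\end{proof}

The second lemma provides one step in the plane that moves away from the origin. The vectors $A$ and $P$ play the roles of $h\nabla f(X)$ and $h\nabla f(Z)$.

\begin{lemma}\label{l6}
Let $0<\nu<1$ and $\beta\notin\{0\}\cup[\beta_\nu,1]$. There are $A,P\in\R^2$ such that $X=(1,0)$, $Z=X-A$ and $X^+=Z+\beta(A-P)$ satisfy
\begin{itemize}
\item[(i)] $\|A-P\|\le\nu\|A\|$ and $\|X^+\|>1$;
\item[(ii)] $\ip XZ\in[0,1]$ and $\ip X{X^+}\in[0,1]$;
\item[(iii)] $\ip A{X-y}>0$ and $\ip P{Z-y}>0$ for every $y$ in the segment $[0,X^+]$.
\end{itemize}
\end{lemma}
\begin{proof}
It is enough to check (iii) at $y=0$ and $y=X^+$. Below, $s>0$ is small.

\emph{Case 1: $\beta<0$ or $\beta>1$.} Let $U=s^2\bigl(\frac2{\beta-1},-\beta\bigr)$, $A=(0,s)+\beta U$ and $P=A-U$. Then $X^+=(1,-s)$ and $\|U\|/\|A\|=O(s)$. Moreover,
\begin{align*}
\ip AX&=\frac{2\beta}{\beta-1}s^2>0,&\ip A{X-X^+}&=s^2+O(s^3),\\
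\ip PZ&=s^2+O(s^3),&\ip P{Z-X^+}&=\beta^2s^3+O(s^4).
\end{align*}
Since $\ip XZ=1-\ip AX$, all the conditions hold for small $s$.

\emph{Case 2: $0<\beta<\beta_\nu$.} Choose $\vartheta\in(0,\pi/2)$ with $\sin\vartheta<\nu$ and $\beta<1/(1+\cos\vartheta)$. Let $A=(s,\tan\vartheta)$. Let $\hat P$ be the component of $A$ orthogonal to $Z$, and put $P=(1+s)\hat P+s^2Z$.

At $s=0$ we have $\|Z\|=1/\cos\vartheta$, $A-P=-(\sin^2\vartheta)Z$ and $X^+=(1-\beta\sin^2\vartheta)Z$. Therefore
\begin{equation}\label{growth}
\frac{\|A-P\|}{\|A\|}=\sin\vartheta<\nu,\qquad
\|X^+\|=\frac{1-\beta\sin^2\vartheta}{\cos\vartheta}>1 .
\end{equation}
Also $0<\ip X{X^+}<1$, $\ip A{X-X^+}>0$ and $\|\hat P\|>0$. These strict inequalities persist for small $s>0$. The remaining conditions follow from
\[
\ip AX=s,\quad \ip XZ=1-s,\quad \ip PZ=s^2\|Z\|^2,\quad
\ip P{Z-X^+}=\beta s\|\hat P\|^2+O(s^2). \qedhere
\]
\end{proof}

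The exact range for Algorithm 2 is as follows.

\begin{theorem}\label{th3}
Fix any $\mu,\nu,\underline h,\gamma_0,\overline h,\theta,\tau$ allowed in Step 0. Algorithm 2 converges to a solution of \eqref{prob} for every $n$ and $L$, every $f\in\mathcal P_{L,1}$ and every $x^0$ if and only if
\[
\beta\in\{0\}\cup\Bigl[\frac1{1+\sqrt{1-\nu^2}},\,1\Bigr].
\]
For every other $\beta$ there are such a function, with a unique minimizer, and a starting point from which the iterates enter a cycle of non-stationary points.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $\beta\in[\beta_\nu,1]$, so that $\kappa_0=2\beta-1-\beta^2\nu^2\ge0$. We follow \cite{LH25}, but keep the first inner product in \eqref{fejer}. By Lemma \ref{l1}(ii) and \eqref{hmin}, every $x^*\in X^*$ satisfies
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\Bigl(\frac{2(1-\beta)h_{\min}}L+\kappa_0h_{\min}^2\Bigr)\|\nabla f(x^k)\|^2 .
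\]
The coefficient in parentheses is positive, because $\kappa_0=1-\nu^2$ when $\beta=1$. So $\{x^k\}$ is bounded and $\nabla f(x^k)\to0$. Any cluster point lies in $X^*$, and the distance to it is nonincreasing. Hence the whole sequence converges to it.

Let $\beta=0$. Then $x^+=z$ and $\ip{\nabla f(x^+)}g\ge(1-\nu)\|g\|^2\ge0$. Since $h_{\min}\le\min\{h_k,1/L\}$, Lemma \ref{l1}(i) gives
\[
f(x^+)\le f(x-h_{\min}g)\le f(x)-\tfrac12h_{\min}\|g\|^2 .
\]
Also $\|x^+-x\|\le\overline h\|g\|$, so Lemma \ref{l4} applies with $c=0$.

\emph{Necessity.} Take the data of Lemma \ref{l6}, and put $\lambda=\|X^+\|>1$. Choose $N\ge1$ with
\begin{equation}\label{N}
|\beta|\nu\lambda^N\ge1 .
\end{equation}
Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$, and let $W_k=\operatorname{span}\{e_0,\dots,e_k\}$. Put $X_0=e_0$. For $0\le k<N$ define a linear map $J_k:\R^2\to W_{k+1}$ and four vectors by
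\[
J_k(\xi_1,\xi_2)=\xi_1X_k+\xi_2\lambda^ke_{k+1},\qquad
(A_k,P_k,Z_k,X_{k+1})=(J_kA,J_kP,J_kZ,J_kX^+).
\]
By induction, $X_k\in W_k$, $\|X_k\|=\lambda^k$, and $J_k$ multiplies inner products by $\lambda^{2k}$. Close the orbit by setting
\[
A_N=X_N,\qquad Z_N=0,\qquad P_N=X_N-X_0/\beta .
\]
By Lemma \ref{l6}(i) and \eqref{N}, and with $X_{N+1}:=X_0$, we have
\begin{equation}\label{cycle}
Z_k=X_k-A_k,\qquad X_{k+1}=Z_k+\beta(A_k-P_k),\qquad \|A_k-P_k\|\le\nu\|A_k\|\qquad(0\le k\le N).
\end{equation}

Order the points as $X_0,Z_0,X_1,Z_1,\dots,X_N,Z_N$. Attach the vector $A_k/\overline h$ to $X_k$ and the vector $P_k/\overline h$ to $Z_k$. We verify the hypothesis of Lemma \ref{l5}. First, $\ip{A_k}{X_k-Z_k}=\|A_k\|^2>0$ for all $k$.

Next, by Lemma \ref{l6}(ii), the orthogonal projections of $Z_j$ and $X_{j+1}$ onto $W_j$ lie in $[0,X_j]$ for $j<N$. By induction on $j$, the projections of $X_j$ and $Z_j$ onto $W_{k+1}$ therefore lie in $[0,X_{k+1}]=J_k[0,X^+]$ whenever $k<j\le N$. Since $A_k,P_k\in W_{k+1}$, Lemma \ref{l6}(iii) gives
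\[
\ip{A_k}{X_k-y}>0,\qquad\ip{P_k}{Z_k-y}>0\qquad\text{for }y\in\{X_j,Z_j\},\ k<j\le N .
\]

It remains to account for the initial trial step. Put $\hat\gamma_i=\min\{\tau^i\gamma_0,\overline h\}$, and let $m$ be the first index with $\hat\gamma_m=\overline h$. Define
\[
Y_i=X_0+(\hat\gamma_i+\dots+\hat\gamma_{m-1})A_0/\overline h\qquad(0\le i\le m),
\]
so that $Y_m=X_0$. Place $Y_0,\dots,Y_{m-1}$ at the front of the list, each with the vector $A_0/\overline h$. The hypothesis of Lemma \ref{l5} still holds, because $\ip{A_0}{Y_i}$ strictly decreases in $i$, and $\ip{A_0}{X_0-y}\ge0$ for all $y$ in the original list.

Let $f$ be given by Lemma \ref{l5}, and start Algorithm 2 at $Y_0$. For $i<m$ the ratio $r_i(\hat\gamma_i)$ is zero. Hence $x^{i+1}=Y_{i+1}$ and $\gamma_{i+1}=\hat\gamma_{i+1}$. The algorithm thus reaches $X_0$ with the trial step $\overline h$. By \eqref{cycle}, this trial step is accepted at every later iteration, and Step 3 leaves it unchanged. The iterates run through $X_0,\dots,X_N$ periodically, and $\nabla f(X_k)=A_k/\overline h\ne0$.
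\end{proof}

\begin{remark}
The dimension of the counterexample depends only on $\beta$ and $\nu$. Unlike Theorem \ref{th1}, Theorem \ref{th3} does not determine the range in a prescribed dimension.
\end{remark}

\subsection{A line search that admits the trapezoidal formula}

The experiments in \cite{LH25} favor coefficients near $1/2$. By Theorem \ref{th3}, Algorithm 2 can fail at $\beta=1/2$ for every $\nu$. The cycles arise because the corrected point is never tested. We therefore add a test involving $\nabla f(x^{k+1})$, which the next iteration needs in any case.

\begin{framed}
\noindent\textbf{Algorithm 2S (safeguarded IPC-A):} Use Algorithm 2 with the following Step 1.

\noindent\textbf{Step 1:} Put $g=\nabla f(x^k)$ and $D(\gamma)=g-\beta\bigl(g-\nabla f(x^k-\gamma g)\bigr)$. Let $h_k$ be the first number $\gamma$ in $\gamma_k,\theta\gamma_k,\theta^2\gamma_k,\dots$ such that
\[
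|\beta|\,r_k(\gamma)\le\nu\qquad\text{and}\qquad\ip{\nabla f(x^k-\gamma D(\gamma))}{D(\gamma)}\ge0 .
\]
\end{framed}

\begin{theorem}\label{th4}
Suppose that Assumption \ref{as} holds. For every $\beta\in\R$, Algorithm 2S is well defined and converges to a solution of \eqref{prob}. Moreover, $\sum_k\|\nabla f(x^k)\|<\infty$.
\end{theorem}
\begin{proof}
Write $D=D(\gamma)$. The first test says that $\|D-g\|\le\nu\|g\|$, or equivalently
\begin{equation}\label{angle}
2\ip gD\ge\|D\|^2+(1-\nu^2)\|g\|^2 .
\end{equation}
Let $\hat h=\nu/(L\max\{2,|\beta|\})$. If $\gamma\le\hat h$, the first test holds. So does the second, because $\ip{\nabla f(x^k-\gamma D)}D\ge\ip gD-L\gamma\|D\|^2\ge0$. Hence the search terminates with $h_k\ge s:=\min\{\underline h,\theta\hat h\}$, and $s\le1/L$.

For the accepted direction $D$, the second test and Lemma \ref{l1}(i) give $f(x^{k+1})\le f(x^k-sD)$. By the descent lemma and \eqref{angle},
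\[
f(x^{k+1})\le f(x^k)-s\ip gD+\frac s2\|D\|^2\le f(x^k)-\frac s2(1-\nu^2)\|g\|^2 .
\]
Also $\|x^{k+1}-x^k\|\le(1+\nu)\overline h\|g\|$. Lemma \ref{l4} with $c=0$ completes the proof.
\end{proof}

\section{Numerical examples}

The numbers below are evaluations of the formulas in Section 3. They do not come from computer experiments.

\medskip\noindent\textbf{Example 1: Constant step size.}
Table \ref{tab} lists the coefficients that satisfy \eqref{region} for several step sizes. The two problem classes have different ranges. For instance, $\beta=1/4$ gives convergence on all convex problems when $hL<4$, but it can cycle on a pseudo-convex problem as soon as $hL\ge2\sqrt2$.

\begin{table}[htbp]
\centering
\caption{Ranges of $\beta$ for Algorithm 1}\label{tab}
\medskip
\begin{tabular}{cccc}
\toprule
$hL$&Theorem 1 of \cite{LH25}&Exact, pseudo-convex&Exact, convex\\
\midrule
$0.5$&$(0.535\ldots,1]$&$(-2,2)$&$(-6,2)$\\
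$0.9$&$(0.696\ldots,1]$&$(-10/9,10/9)$&$(-110/81,10/9)$\\
$1.5$&not covered&$(-2/9,2/3)$&$(-2/9,2/3)$\\
$2.5$&not covered&$(2/15,2/5)$&$(1/10,2/5)$\\
$3.5$&not covered&empty&$(3/14,2/7)$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Example 2: Adaptive trapezoidal formula.}
Let $\beta=1/2$. For $\nu=0.9$, take $\sin\vartheta=4/5$ in \eqref{growth}. Then $\lambda$ can be made arbitrarily close to $17/15$, and \eqref{N} holds with $N=7$. So Algorithm 2 has a cycle of period $8$ in $\R^8$.

The fractional programming experiment in \cite{LH25} uses $\nu=1/2$. The exact range is then $\{0\}\cup[4-2\sqrt3,1]$. For $\beta=1/2$ we can make $\lambda^2$ arbitrarily close to $49/48$, and $N=135$ gives a cycle in $\R^{136}$.

\section{Conclusion}

We have determined the range of the adjustment coefficient for both pseudo-convex algorithms of \cite{LH25}. With a constant step size, the exact condition is $hL<H_\rho(\beta)$. It admits every real coefficient, and it allows step sizes below $3/L$ for pseudo-convex problems and below $4/L$ for convex problems at the best coefficients. With the original line search, the exact range is $\{0\}\cup[\beta_\nu,1]$, and a test at the corrected point enlarges it to the whole real line. Two questions are not settled here: the range for Algorithm 2 in a prescribed dimension, and the exact range for Algorithm 3 of \cite{LH25}, whose correction step has its own computed length.

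\end{document}
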